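\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{{\rm E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Computational Limits for Sparse Logistic Regression:\\ Sharp Thresholds for the Stabil Condition\\ and for Sparse Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oracle inequalities for the weighted Lasso in logistic regression rest on the Stabil Condition, a lower bound on the covariance matrix over a cone of aperture $k$. Assuming the randomized Exponential Time Hypothesis, we determine how far this condition can be weakened for any polynomial-time estimator. The threshold is exactly $k=1$. For the smallest eigenvalue over $td$ standardized covariates, where $d$ is the sparsity, the threshold is exactly $1-t/4$ for $t\le2$ and $1/t$ for $t\ge2$. Above either threshold the Lasso has $\ell_1$-error $O(d\sqrt{\log p/n})$. Just below them exhaustive search keeps this rate, but in the worst case no polynomial-time estimator with polynomially many observations does appreciably better than the zero vector. The hard designs have entries $\pm1$, and their sparse eigenvalues are bounded above and below uniformly in $p$ and $d$. On these designs, weights arbitrarily close to uniform restore the rate, but such weights cannot be computed efficiently.
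\end{abstract}

\section{Introduction}

In genomics and many other fields, a binary outcome has to be explained by far more covariates than there are observations, and only a few of the covariates matter. Searching through all small subsets is statistically sound but too slow. The Lasso of \cite{Tib96} replaces the search by a convex program, at the price of a stronger assumption on the design. This paper asks how much of that price every fast method must pay.

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)\in\mathbb{R}^p\times\{0,1\}$ with
\begin{equation}\label{eq:model}
P(Y=1\mid X)=\frac{\exp(X^T\beta^*)}{1+\exp(X^T\beta^*)},
\end{equation}
where the support $H$ of $\beta^*$ has at most $d$ elements.

Weighted versions of the Lasso for this model are studied by \cite{Zou06}, \cite{Geer08} and \cite{Kwe16}. \cite{Huang20} choose weights from McDiarmid's inequality, and remark that optimal weights are difficult to find. They give an $\ell_1$-error bound of order $d\sqrt{\log p/n}$ and a screening result under the Stabil Condition of \cite{Bunea08}, a form of the restricted eigenvalue condition of \cite{BRT09}. Their definition of the condition is written for a cone of aperture $0<k<1$, whereas their theorem uses aperture $3$. A smaller aperture is a weaker assumption. Standard arguments handle every $k>1$, and one might hope to reach $k<1$ with better weights or another algorithm.

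Much is known about particular estimators. Lower bounds on sparse eigenvalues imply restricted eigenvalue conditions, up to constant factors in the sparsity; see \cite{Oli16}, \cite{LM17} and \cite{BLT18}. \cite{CZ14} find sharp two-sided restricted isometry conditions for $\ell_1$-minimization. Examples on which the Lasso or its preconditioned versions fail are given by \cite{DHL17} and \cite{KKMR22}.

For general algorithms, \cite{Nat95} proves NP-hardness for unrestricted designs. The lower bounds of \cite{ZWJ14} and \cite{GVV24} use designs whose restricted eigenvalue tends to zero. Under the Unique Games Conjecture, \cite{Civ17} shows that sparse approximation is hard when correlations are at most $d^{-1+\epsilon}$, and he asks for barriers in terms of restricted isometry. Under a small-set expansion hypothesis, \cite{LMW26} limit how sparse an approximate least squares solution can be made, in terms of the restricted condition number. As far as we know, none of these works locates an exact threshold for all efficient estimators in a well-specified model. Our contributions are as follows.
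\begin{itemize}
\item Under the randomized Exponential Time Hypothesis, aperture $k=1$ is the exact limit of polynomial-time estimation. This holds with a dimension-free Stabil constant, valid at every support.
\item We find the exact limit for the smallest sparse eigenvalue of each order $td$. One family of designs approaches the whole threshold curve, and it obeys two-sided restricted isometry bounds. The sparsity may be bounded or as large as $p^{\alpha}$, for any $\alpha<1$.
\item Good weights are hard to find even when they are known to lie within one percent of uniform weights.
\end{itemize}

Section 2 states the oracle inequalities and the matching lower bound. Section 3 gives the consequence for data-dependent weights. The proofs are in Section 4, and Section 5 concludes.

\section{Weighted Lasso Estimates and Computational Thresholds}

\subsection{Penalized and constrained estimates}

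Let $l(\beta)=-YX^T\beta+\log\{1+\exp(X^T\beta)\}$, with expectation $\mathbb{P}l(\beta)$ and sample mean $\mathbb{P}_nl(\beta)$. For $W={\rm diag}(w_1,\dots,w_p)$, the weighted Lasso estimate is
\begin{equation}\label{eq:lasso}
\hat\beta\in\mathop{\rm argmin}_{\beta\in\mathbb{R}^p}\{\mathbb{P}_nl(\beta)+\lambda\|W\beta\|_1\}.
\end{equation}
We allow an error of $1/n$ in the minimum value, so that $\hat\beta$ can be computed in polynomial time. The benchmark is the exhaustive search estimate $\tilde\beta$, which minimizes $\mathbb{P}_nl(\beta)$ subject to $\|\beta\|_0\le d$ and $\|\beta\|_1\le B$.

\subsection{Oracle inequalities}

Put $\Sigma=\E(XX^T)$. We fix constants $L,B\ge1$ and assume the following throughout.
\begin{itemize}
\item \textbf{Assumption 1}: $\|X\|_\infty\le L$ a.s., and $\Sigma_{jj}=1$ for all $j$.
\item \textbf{Assumption 2}: $\|\beta^*\|_1\le B$ and $|H|\le d\le p$.
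\end{itemize}

\begin{definition}[Stabil Condition]
Let $k,c>0$. The condition $S(k,c)$ holds at $H$ with weights $W$ if
\[
b^T\Sigma b\ge c\|b_H\|_2^2\quad\text{whenever}\quad \|Wb_{H^c}\|_1\le k\|Wb_H\|_1 .
\]
It holds \emph{uniformly} if it holds with $W=I$ at every set of at most $d$ indices.
\end{definition}

\begin{definition}[Sparse eigenvalues and the threshold curve]
For $m\ge1$ and $t>0$, let
\[
\phi(m)=\min_{1\le\|b\|_0\le m}\frac{b^T\Sigma b}{\|b\|_2^2},\qquad
\psi(t)=\begin{cases}1-t/4,&t\le2,\\ 1/t,&t\ge2.\end{cases}
\]
\end{definition}

The function $\psi$ is decreasing and $\frac14$-Lipschitz. The oracle inequality of interest is
\begin{equation}\label{eq:oracle}
\|\hat\beta-\beta^*\|_1\le Cd\sqrt{\log(2p)/n}.
\end{equation}
The first theorem is standard. We include a proof by the localization method of \cite{Geer08}.

\begin{theorem}\label{th:upper}
Let $\lambda_0=6L\sqrt{2\log(2p)/n}$. Each conclusion below holds with probability at least $1-1/(2p)$.

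1. Let the weights be nonrandom and lie in $[w_0,1]$, where $w_0>0$. Suppose that $S(k,c)$ holds at $H$ with these weights for some $k>1$. Then \eqref{eq:lasso} with $\lambda=\frac{(k+1)\lambda_0}{(k-1)w_0}$ satisfies \eqref{eq:oracle} with $C=C(L,B,k,c,w_0)$.

2. If $\phi(2d)\ge c>0$, then $\tilde\beta$ satisfies \eqref{eq:oracle} with $C=C(L,B,c)$.
\end{theorem}

The next theorem refines the random sparsification argument of Maurey, as used by \cite{Oli16} and \cite{LM17}. What matters here is its exact constant.

\begin{theorem}\label{th:curve}
Let $t,k>0$, let $m\ge\max(td,2)$ be an integer, and put
\[
\Gamma(t,k)=\begin{cases}(1+k)^2/t,&t\le1+k,\\ 1+k^2/(t-1),&t\ge1+k,\end{cases}
\qquad c=1-\Gamma(t,k)\,\frac{1-\phi(m)}{1-m^{-1/2}} .
\]
If $c>0$, then $S(k,c)$ holds uniformly.
\end{theorem}

Note that $1/\Gamma(t,1)=1-\psi(t)$.

\medskip
\textbf{Remark 1}: \cite{Huang20} add a slack $\varepsilon$ to the cone and subtract it from the quadratic lower bound. This does not move the thresholds. Their condition implies ours, on replacing $b$ by large multiples of $b$. Conversely, take $W=I$, $k'>k$, $c\le(k'-k)^2$ and $0<\varepsilon\le1$. A vector with $k'\|b_H\|_1<\|b_{H^c}\|_1\le k\|b_H\|_1+\varepsilon$ satisfies $c\|b_H\|_2^2\le\varepsilon$. Hence $S(k',c)$ implies their condition with aperture $k$.

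\subsection{The lower bound}

The \emph{randomized Exponential Time Hypothesis} (rETH) states that, for some $\sigma>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\sigma N})$.

An estimator \emph{has cost $O(p^\nu)$} if it is a randomized algorithm that receives $p$ and $d$, draws observations at will, and outputs a vector within $O(p^\nu)$ steps. Each observation takes at least one step. Any estimator that runs in time polynomial in $(n,p)$, with $n$ polynomial in $p$, has such a cost.

\begin{definition}[Hard models]
Let $\kappa$ be a positive multiple of $4$, let $d_0=(14\kappa^3)^8$, and let $\alpha\in[0,1)$ be rational. The class $\M(\kappa,\alpha)$ consists of the models \eqref{eq:model} such that

(a) $X\in\{-1,1\}^p$, $\E X=0$ and $\beta^*=\one_H/d$, where $|H|=d\in[d_0p^\alpha,4d_0p^\alpha]$;

(b) $|\Sigma_{ij}|\le2\kappa/d$ for all $i\ne j$;

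(c) $\phi(m)\ge\psi(m/d)-3/\kappa$ for all integers $m\ge1$.
\end{definition}

These models satisfy Assumptions 1 and 2 with $L=B=1$. The zero vector has $\ell_1$-error exactly $1$.

\begin{theorem}\label{th:main}
Assume rETH. There is a constant $c_0>0$ with the following property. Fix a rational $\alpha\in[0,1)$ and a sufficiently large multiple $\kappa$ of $4$, and put
\[
\nu=c_0(1-\alpha)\,\kappa/\log\kappa .
\]
For every estimator $\hat\beta$ of cost $O(p^\nu)$, there are models in $\M(\kappa,\alpha)$ with arbitrarily large $p$ for which
\[
P\left(\|\hat\beta-\beta^*\|_1\le1-\frac1\kappa\right)<\frac1\kappa .
\]
This remains true if the estimator is also given $\Sigma$ and the exact values $X_i^T\beta^*$.
\end{theorem}

\textbf{Remark 2}: By (b) and (c), every $2d\times2d$ principal submatrix of $\Sigma$ has its spectrum in $[1/2-3/\kappa,\ 1+4\kappa]$. Two-sided bounds free of $p$ and $d$ hold in the same way up to order $\kappa d/4$. Thus the exponent of the running time must grow almost linearly with the restricted condition number. Since $X_i^T\beta^*$ may be revealed, the theorem also covers linear regression, with or without noise.

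\textbf{Remark 3}: For $\kappa\ge12$, exhaustive search satisfies \eqref{eq:oracle} on $\M(\kappa,\alpha)$ with an absolute constant. When $\alpha=0$ it is therefore accurate with $O(\log p)$ observations. The estimators in Theorem~\ref{th:main} fail with a power of $p$ observations.

\medskip
Call a class of models \emph{tractable} if some polynomial-time estimator satisfies \eqref{eq:oracle}, with a fixed $C$ and probability at least $1/2$, for all $n$ and all models in the class whose $d$ exceeds some constant.

\begin{corollary}\label{co:threshold}
Assume rETH.

1. The class on which $S(k,c)$ holds uniformly is tractable if $k>1$. It is not tractable if $k<1$ and $c\le(1-k^2)/4$.

2. Fix $t>0$. The class defined by $\phi(\lceil td\rceil)\ge\phi_*$ is tractable if $\phi_*>\psi(t)$. It is not tractable if $\phi_*<\psi(t)$.

In both tractable cases the ordinary Lasso suffices.
\end{corollary}

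For example, $\phi(2d)\ge0.51$ is enough for the Lasso, while $\phi(2d)\ge0.49$ is not enough for any polynomial-time estimator.

The screening result of \citet[Corollary 2.1]{Huang20} has the same limit. All nonzero coefficients in $\M(\kappa,\alpha)$ equal $1/d$, so a beta-min condition of order $d\sqrt{\log p/n}$ holds once $n$ is a large multiple of $d^4\log p$.

\begin{corollary}\label{co:screen}
Assume rETH and fix $\alpha$ and $\nu$. For all large $\kappa$, no procedure of cost $O(p^\nu)$ returns, with probability at least $1/2$ on every model in $\M(\kappa,\alpha)$, a set $\hat H\supseteq H$ with $|\hat H|\le\kappa d/4$.
\end{corollary}

\section{Data-dependent Weights}

The Type I and Type II weights of \cite{Huang20} are proportional to $\max_i|X_{ij}|$ and to $(\sum_iX_{ij}^2)^{1/2}$. Both are constant on a design with entries $\pm1$. Adaptive weights, as in \cite{Zou06}, also use the responses, and they can be iterated or cross-validated. The next result shows that a very small change of weights would suffice on the hard models, and that none of these rules can find it.

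\begin{corollary}\label{co:weights}
Fix $\omega\in(0,1)$, $\alpha$ and $\nu$. For all large $\kappa$, the following hold on $\M(\kappa,\alpha)$.

1. With $w_j=\omega$ for $j\in H$ and $w_j=1$ otherwise, a suitably tuned weighted Lasso satisfies \eqref{eq:oracle} with $C=C(\omega)$ and probability at least $1-1/(2p)$.

2. Assume rETH. Take any procedure that computes $W$ and $\lambda$ from the data and then solves \eqref{eq:lasso}, at total cost $O(p^\nu)$. On some models with arbitrarily large $p$, its $\ell_1$-error exceeds $1-1/\kappa$ with probability greater than $1-1/\kappa$.
\end{corollary}

\section{Proofs}

\subsection{The Proof of Theorem \ref{th:upper}}

Let $R=Cd\sqrt{\log(2p)/n}$, with $C\ge2$ to be chosen, and put
\[
\mathcal R(b)=\mathbb{P}\{l(\beta^*+b)-l(\beta^*)\},\qquad
Z=\sup_{\|b\|_1\le R}\big|(\mathbb{P}_n-\mathbb{P})\{l(\beta^*+b)-l(\beta^*)\}\big| .
\]
The loss is $1$-Lipschitz in $X^T\beta$. Symmetrization, contraction and the maximal inequality \citep[Chapter 14]{BG11} give $\E Z\le4LR\sqrt{2\log(2p)/n}$. Replacing one observation changes $Z$ by at most $2LR/n$. By McDiarmid's inequality, $Z\le5LR\sqrt{2\log(2p)/n}$ with probability at least $1-1/(2p)$. We work on this event, where $Z+1/n\le\lambda_0R$. Taylor's formula also gives
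\begin{equation}\label{eq:curv}
\mathcal R(b)\ge\gamma\, b^T\Sigma b\quad\text{for }\|b\|_1\le B',\qquad\text{with }\gamma=\gamma(L,B,B')>0.
\end{equation}

For part 1, suppose that $\|\hat\beta-\beta^*\|_1\ge R$. Take $\beta^*+b$ on the segment from $\beta^*$ to $\hat\beta$ with $\|b\|_1=R$, and put $\lambda_1=\lambda_0/w_0$. By convexity,
\[
\mathcal R(b)+\lambda\|W(\beta^*+b)\|_1\le\lambda_1\|Wb\|_1+\lambda\|W\beta^*\|_1 .
\]
Since $\mathcal R\ge0$, we get $(\lambda-\lambda_1)\|Wb\|_1\le2\lambda B$. So \eqref{eq:curv} applies with $B'=(k+1)B/w_0$. We also get
\[
\mathcal R(b)+(\lambda-\lambda_1)\|Wb_{H^c}\|_1\le(\lambda+\lambda_1)\|Wb_H\|_1 .
\]
As $(\lambda+\lambda_1)/(\lambda-\lambda_1)=k$, the vector $b$ lies in the cone, and $w_0R\le(1+k)\sqrt d\,\|b_H\|_2$. Hence
\[
\frac{\gamma c\,w_0^2R^2}{(1+k)^2d}\le\mathcal R(b)\le2\lambda R ,
\]
which is false when $C$ is large enough.

For part 2, choose $b$ in the same way. Then $\|b\|_0\le2d$ and $\|b\|_1\le2B$, so $\gamma cR^2/(2d)\le\mathcal R(b)\le\lambda_0R$. This is again false for large $C$. \qed

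\subsection{The Proof of Theorem \ref{th:curve}}

The matrix $G=I-\Sigma$ has zero diagonal.

\begin{lemma}\label{lm:sample}
Let $m\ge2$ be an integer and $b\in\mathbb{R}^p$. For $j$ in the support of $b$, let $\rho_j\in(0,1]$, with $\sum_j\rho_j\le m$. Then
\[
b^TGb\le\frac{1-\phi(m)}{1-m^{-1/2}}\sum_j\frac{b_j^2}{\rho_j}.
\]
\end{lemma}

\begin{proof}
Every vector $v$ satisfies
\begin{equation}\label{eq:avg}
v^TGv\le\{1-\phi(m)\}\max\left\{1,\frac{\|v\|_0-1}{m-1}\right\}\|v\|_2^2 .
\end{equation}
For $\|v\|_0\le m$ this is the definition of $\phi(m)$. For larger supports, average that case over the restrictions of $v$ to all $m$-subsets of its support.

Let $\xi_j$ be independent Bernoulli$(\rho_j)$ variables and $v_j=\xi_jb_j/\rho_j$. Then $\E(v^TGv)=b^TGb$. The sum $N_j=\sum_{i\ne j}\xi_i$ has mean and variance at most $m$, so $\E\max(m-1,N_j)\le m+\sqrt m$. It is independent of $\xi_j$, and it equals $\|v\|_0-1$ when $\xi_j=1$. Take expectations in \eqref{eq:avg} and use $(m+\sqrt m)/(m-1)=1/(1-m^{-1/2})$.
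\end{proof}

Let $b\ne0$ lie in the cone of aperture $k$ at some set of at most $d$ indices. Let $J$ index its $d$ largest entries in absolute value, and put $\tau=\|b_J\|_1/d$. Then
\[
\|b_{J^c}\|_\infty\le\tau,\qquad\|b_{J^c}\|_1\le kd\tau,\qquad d\tau^2\le\|b\|_2^2 .
\]
If $t\le1+k$, take $\rho_j=t/(1+k)$ on $J$ and $\rho_j=t|b_j|/\{(1+k)\tau\}$ off $J$. This gives
\[
\sum_jb_j^2/\rho_j\le\frac{1+k}{t}\left(\|b_J\|_2^2+kd\tau^2\right).
\]
If $t\ge1+k$, take $\rho_j=1$ on $J$ and $\rho_j=\min\{1,(t-1)|b_j|/(k\tau)\}$ off $J$. This gives
\[
\sum_jb_j^2/\rho_j\le\|b\|_2^2+\frac{k^2d\tau^2}{t-1}.
\]
In both cases $\sum_j\rho_j\le td\le m$ and $\sum_jb_j^2/\rho_j\le\Gamma(t,k)\|b\|_2^2$. Lemma~\ref{lm:sample} yields $b^T\Sigma b\ge c\|b\|_2^2$. \qed

\subsection{The Proof of Theorem \ref{th:main}}

We encode a Boolean formula by a graph in which the satisfying assignment is a clique, and which has no other large clique. The vertices become the covariates. We then show that, on sparse vectors, the covariance form is nearly as large as the squared Euclidean norm, except in the direction of the clique.

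Several ingredients are borrowed. Checking constraints by polynomial interpolation and division is standard in probabilistic proof systems; see \cite{BS08} and \cite{AW09}. Encodings with long vector-valued symbols are used under the Exponential Time Hypothesis by \cite{GLRSW24}. Lemma~\ref{lm:labels}(i) is the observation behind the plane test of \cite{RS97}. Lemma~\ref{lm:generic} is in the spirit of the work of \cite{MPS08} on generic projections.

Throughout the proof,
\[
r=\kappa/4,\qquad s=14\kappa^3,\qquad d_0=s^8,
\]
and $\F$ is a field of prime order $q\in[d_0^9,2d_0^9]$. These are constants, while the number $N$ of Boolean variables tends to infinity. There are five steps.

\subsubsection*{Step 1: Choosing a hard formula}

Call a CNF formula \emph{simple} if it has exactly one satisfying assignment, each clause has at most three literals, and each variable lies in at most three clauses.

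\begin{lemma}\label{lm:eth}
Under rETH there is $\sigma>0$ such that no randomized algorithm with time $O(2^{\sigma N})$ finds the satisfying assignment of every simple formula on $N$ variables with probability at least $1/2$.
\end{lemma}

\begin{proof}
We use two published results. \cite{CIKP08} prove that if 3-SAT with at most one solution has randomized $O(2^{\epsilon N})$ algorithms for all $\epsilon>0$, then so does 3-SAT. \cite{IPZ01} prove that, for each $\epsilon>0$, a 3-CNF can be written in time $2^{\epsilon N}{\rm poly}(N)$ as a disjunction of at most $2^{\epsilon N}$ 3-CNFs on the same variables, each with at most $C_\epsilon N$ clauses.

If the original formula has one solution, then so does one of these pieces. In each piece, replace every variable by one copy per occurrence, and join the copies by a cycle of implications. This preserves the number of solutions and uses $O(C_\epsilon N)$ variables, each in at most three clauses. If the lemma failed, we could solve all the pieces and verify the answers in time $2^{2\epsilon N}{\rm poly}(N)$. Since $\epsilon$ is arbitrary, this contradicts rETH.
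\end{proof}

Fix a simple formula. It has at most $3N$ clauses. Let $[r]=\{1,\dots,r\}\subset\F$ and $h=\lceil4N/r^3\rceil$. Give each clause an independent uniform colour in $[r]$. Give each variable an \emph{address} in $[r]^3$ by listing the colours of its clauses, padded with fresh uniform colours.

Each address is uniform on $[r]^3$, and one colour affects at most three variables. By McDiarmid's inequality, with probability $1-o(1)$ every address receives at most $h$ variables and every colour at most $r^2h$ clauses. We assume this event from now on.

An assignment is stored as an array $[r]^3\to\F^h$. Each variable has its own slot at its address, and unused slots hold zero. The address of every variable in a clause of colour $i$ has a coordinate equal to $i$.

\subsubsection*{Step 2: Encoding the formula by labels}

Let $\mathcal F$ be the space of pairs $F=(f,g)$ of polynomial maps on $\F^3$ of the following form:
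\begin{itemize}
\item $f$ takes values in $\F^h$ and has degree less than $r$ in each variable;
\item $g$ takes values in $\F^{2h}$, and has degree less than $3r$ in the first variable and less than $r$ in the other two.
\end{itemize}
By interpolation, the maps $f$ correspond bijectively to arrays on $[r]^3$. For $x\in\F$ write
\[
f_{[x]}=\big(f(x,j,j'),f(j,x,j'),f(j,j',x)\big)_{j,j'\in[r]},\qquad g_{[x]}=\big(g(x,j,j')\big)_{j,j'\in[r]} .
\]
For each $i\in[r]$, list the following polynomials in the entries of $f_{[i]}$. For every slot $z$ at an address $(i,j,j')$, take $z^2-z$ if the slot is used and $z$ if it is not. For every clause of colour $i$, take the product of $1-z'$ over its literals $z'$, where a negated variable $z$ is read as $1-z$. Pad the list with zeros to get a map $P_i$ of degree at most three with $2r^2h$ components. Then $P_i(f_{[i]})=0$ for all $i$ exactly when $f$ stores the satisfying assignment.

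Let $\ell_1,\dots,\ell_r$ be the Lagrange basis polynomials for $[r]$, and define
\[
T_F(x)=\sum_{i=1}^r\ell_i(x)P_i(f_{[x]})-g_{[x]}\prod_{i=1}^r(x-i).
\]
The sum has degree at most $4r-4$, so $T_F$ has degree less than $\kappa$. If $T_F\equiv0$, evaluation at each $i\in[r]$ shows that $f$ stores the satisfying assignment. For that $f$ the sum is divisible by $\prod_i(x-i)$, and the quotient determines $g$. So exactly one $F^*\in\mathcal F$ has $T_{F^*}\equiv0$.

Let $\Pi_x$ be the set of points of $\F^3$ with some coordinate equal to $x$. A \emph{label at $x$} is the restriction of some $F\in\mathcal F$ to $\Pi_x$. It determines $T_F(x)$, and we call it \emph{admissible} if $T_F(x)=0$. Labels at $x$ and $x'$ are \emph{consistent} if they agree on $\Pi_x\cap\Pi_{x'}$. Distinct labels at the same point are thus inconsistent.

\begin{lemma}\label{lm:labels}
(i) Two inconsistent labels at $x$ and $x'$, where possibly $x=x'$, agree on $\Pi_x\cap\Pi_{x'}\cap\Pi_z$ for fewer than $\kappa$ values of $z$.

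(ii) In a set of at least $\kappa$ pairwise consistent admissible labels, every label is a restriction of $F^*$.
\end{lemma}

\begin{proof}
(i) The set $\Pi_x\cap\Pi_{x'}$ is a union of axis-parallel lines. On one of them the difference of the labels is a nonzero polynomial of degree less than $\kappa$. The point of this line with free coordinate $z$ lies in $\Pi_z$, so $z$ must be a root.

(ii) The labels lie at distinct points. Write them as $a_y$, $y\in D$. Consider one scalar component, whose degree in the first variable must be less than $\kappa_1\in\{r,3r\}$. Choose $D_1\subset D$ of size $\kappa_1$. Define this component of $F(u_1,u_2,u_3)$ by interpolating, in $u_1$, the labels $a_x$ on the planes $u_1=x$, $x\in D_1$. It obeys the required degree bounds.

Let $y\in D$. On the plane $u_2=y$, consistency shows that $F$ and $a_y$ agree whenever $u_1\in D_1$. Hence they agree on the whole plane. The same holds on the plane $u_3=y$. On the plane $u_1=y$ we now have $F=a_{y'}=a_y$ whenever $u_2=y'\in D$. Since $|D|\ge\kappa$, they agree there too.

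Thus all the labels are restrictions of one $F\in\mathcal F$. The polynomial $T_F$ vanishes on $D$, so $T_F\equiv0$ and $F=F^*$.
\end{proof}

\begin{lemma}\label{lm:generic}
There is a set $\V\subset\F$ of size $d_0$, independent of the formula, with the following property. For any $x\in\V$ and any $j$ distinct labels at $x$, there are at most $2\kappa j$ points $y\in\V\setminus\{x\}$ such that two of these labels agree on $\Pi_x\cap\Pi_y$.
\end{lemma}

\begin{proof}
Only $2\le j\le d_0$ needs an argument. Given $j$ distinct scalar polynomials of degree less than $\kappa$, two of them agree at no more than $\kappa j^2\le d_0^3$ points of $\F$. Draw $d_0$ independent uniform points. The probability that at least $2\kappa j$ of them are such collision points, for some choice of the polynomials, is at most
\[
q^{\kappa j}(d_0^4/q)^{2\kappa j}\le d_0^{-\kappa j}.
\]
The probability of a repeated point is at most $d_0^2/q$. These bounds sum to less than one, so some set $\V$ avoids all these events.

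To a label at $x$, associate the map that sends $y$ to the list of the label's values at the six permutations of $(x,y,z)$, for all $z\in\F$. This is a vector-valued polynomial in $y$ of degree less than $\kappa$, and it determines the label. A random linear functional identifies two given distinct maps with probability at most $1/q$. Since $\binom j2<q$, some functional turns the $j$ maps into distinct scalar polynomials. If two labels agree on $\Pi_x\cap\Pi_y$, their scalar polynomials agree at $y$.
\end{proof}

\subsubsection*{Step 3: Building the design and bounding its sparse eigenvalues}

The covariates are indexed by the admissible labels at the points of $\V$. Let $p_0$ be their number, and let $H_0$ consist of the $d_0$ restrictions of $F^*$.

For each pair $\{x,y\}\subset\V$, partition the admissible labels at $x$ and at $y$ by their restriction to $\Pi_x\cap\Pi_y$. Call the classes \emph{cells over $\{x,y\}$}. Each label lies in $d_0-1$ cells. Two labels at different points share at most one cell. By Lemma~\ref{lm:labels}(i), two labels at the same point share fewer than $\kappa$ cells.

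Order $\V$. For a label $a$ in a cell $\C$ over $\{x,y\}$ with $x<y$, put $\epsilon_{a,\C}=1$ if $a$ is at $x$ and $\epsilon_{a,\C}=-1$ if it is at $y$. With $\theta=\kappa/d_0$, draw $X^0\in\{-1,1\}^{p_0}$ as follows.
\begin{itemize}
\item With probability $\theta$, let $X^0=\xi\one$ for a uniform sign $\xi$.
\item Otherwise, draw a uniform perfect matching of $\V$ and independent uniform signs $\xi_\C$. Put $X^0_a=\epsilon_{a,\C}\xi_\C$, where $\C$ is the cell of $a$ over its matched pair.
\end{itemize}
Then $\E X^0=0$, and the covariance matrix $\Sigma^0$ satisfies
\begin{equation}\label{eq:sigma}
b^T\Sigma^0b=(1-\theta)Q(b)+\theta(\one^Tb)^2,\qquad
Q(b)=\frac1{d_0-1}\sum_\C\Big(\sum_{a\in\C}\epsilon_{a,\C}b_a\Big)^2 .
\end{equation}
Its off-diagonal entries are at most $(\kappa-1)/(d_0-1)+\theta\le2\kappa/d_0$ in absolute value.

Every cell contains either no element of $H_0$ or two elements with opposite signs. Hence $\one_{H_0}^TX^0/d_0$ equals $\xi$ in the first case and $0$ in the second. \emph{This value can be computed without knowing $H_0$.}

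\begin{lemma}\label{lm:key}
If $\|b\|_0\le\kappa d_0$, then
\[
Q(b)\ge\Big(1-\frac1{2\kappa}\Big)\|b\|_2^2-\frac{(\one_{H_0}^Tb)^2}{d_0}.
\]
\end{lemma}

\begin{proof}
Let $U$ be the support of $b$ and put $\Delta=\kappa^2d_0/s$. Since $d_0^{1/4}=s^2$,
\begin{equation}\label{eq:delta}
\kappa s|U|^{3/4}\le\Delta .
\end{equation}
Call a cell \emph{small} if it contains at most $s$ elements of $U$, and \emph{large} otherwise. Two labels share fewer than $\kappa$ cells, so each $a\in U$ lies in at most $\kappa|U|/s\le\Delta$ large cells. Dropping the large cells from \eqref{eq:sigma} gives
\begin{equation}\label{eq:drop}
(d_0-1)Q(b)\ge(d_0-1-\Delta)\|b\|_2^2+b^TA'b-b^TAb .
\end{equation}
Here $A$ and $A'$ are indexed by $U$ and have zero diagonal. For labels at the same point, $A'_{aa'}$ counts their common small cells, and the other entries of $A'$ are zero. The matrix $A$ is the adjacency matrix of the graph that joins labels at different points when they share a small cell. Write $A=A_1+A_2$, where $A_1$ keeps the edges inside $H_0$. We bound the three matrices in turn.

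\emph{Labels at the same point.} Suppose that $U$ has $u\ge1$ labels at $x$. Let $\mu_y\le u/2$ be the number of cells over $\{x,y\}$ that contain at least two of them. Keep each of the $u$ labels independently with probability $u^{-1/2}$. The cells over $\{x,y\}$ are disjoint, so two kept labels share one of them with probability at least
\[
1-(1-1/u)^{\mu_y}\ge\mu_y/(2u).
\]
Taking expectations in Lemma~\ref{lm:generic} gives $\sum_y\mu_y/(2u)\le2\kappa\sqrt u$. The entries of $A'$ at the point $x$ therefore sum to at most $s^2\sum_y\mu_y\le4\kappa s^2u^{3/2}$. Each entry is at most $\kappa$. Summing over $x$ and using \eqref{eq:delta}, we bound the Frobenius norm:
\begin{equation}\label{eq:same}
\|A'\|_F^2\le4\kappa^2s^2|U|^{3/2}\le4\Delta^2 .
\end{equation}

\emph{Edges that leave $H_0$ or avoid it.} Two inconsistent labels have at most $\kappa s$ common neighbours in the graph $A$. Indeed, by Lemma~\ref{lm:labels}(i) these neighbours lie at fewer than $\kappa$ points, and those at one point lie in a single small cell.

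Let $a\in U\setminus H_0$ have degree $D_a$. By Lemma~\ref{lm:labels}(ii), its neighbourhood does not contain $\kappa$ pairwise consistent labels. Tur\'an's theorem then gives at least $D_a^2/\kappa-D_a$ ordered inconsistent pairs in this neighbourhood. Counting these pairs in two ways,
\[
\sum_{a\in U\setminus H_0}(D_a^2/\kappa-D_a)\le\kappa s|U|^2 .
\]
Since $\sum_aD_a\le|U|^2$, we obtain $\sum_{a\in U\setminus H_0}D_a^2\le2\kappa^2s|U|^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:out}
\|A_2\|_F^2\le2\sum_{a\in U\setminus H_0}D_a\le2\kappa\sqrt{2s}\,|U|^{3/2}\le4\Delta^2 .
\end{equation}

\emph{Edges inside $H_0$.} The graph $A_1$ is the complete graph on $U\cap H_0$, minus the pairs whose common cell is large. The removed graph has maximum degree at most $\Delta$. Hence
\begin{equation}\label{eq:in}
b^TA_1b\le(\one_{H_0}^Tb)^2+\Delta\|b\|_2^2 .
\end{equation}

Insert \eqref{eq:same}--\eqref{eq:in} into \eqref{eq:drop}. As $Q\ge0$, this gives
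\[
d_0Q(b)\ge(d_0-1-6\Delta)\|b\|_2^2-(\one_{H_0}^Tb)^2 .
\]
Finally, $1+6\Delta\le7\Delta=d_0/(2\kappa)$.
\end{proof}

We can now bound the sparse eigenvalues $\phi^0$ of $\Sigma^0$. Let $b$ have support $U$ of size $m\le\kappa d_0$, and let $j=|U\cap H_0|\le d_0$. Then
\[
\one_{H_0}^Tb=\Big(\one_{U\cap H_0}-\frac jm\one_U\Big)^Tb+\frac jm\one^Tb,
\]
and
\[
\Big\|\one_{U\cap H_0}-\frac jm\one_U\Big\|_2^2=\frac{j(m-j)}m\le d_0\{1-\psi(m/d_0)\}.
\]
The last bound comes from maximizing at $j=m/2$ if $m\le2d_0$, and at $j=d_0$ otherwise. Using $(x+y)^2\le\frac\kappa{\kappa-1}x^2+\kappa y^2$, we find
\[
\frac{(\one_{H_0}^Tb)^2}{d_0}\le\Big\{1-\psi(m/d_0)+\frac1{\kappa-1}\Big\}\|b\|_2^2+\theta(\one^Tb)^2 .
\]
Combine this with Lemma~\ref{lm:key} and with $b^T\Sigma^0b\ge(1-\theta)\{Q(b)+\theta(\one^Tb)^2\}$. Since $\frac1{2\kappa}+\frac1{\kappa-1}+\theta\le\frac2\kappa$, we get $b^T\Sigma^0b\ge\{\psi(m/d_0)-2/\kappa\}\|b\|_2^2$. For $m>\kappa d_0$ this bound is trivial, because its right side is negative. As $\psi$ is decreasing,
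\begin{equation}\label{eq:phi0}
\phi^0(m)\ge\psi(m/d_0)-2/\kappa\qquad\text{for all }m\ge1 .
\end{equation}

\subsubsection*{Step 4: Raising the sparsity}

Replace each covariate by a block of $M=2\lceil p_0^{\alpha/(1-\alpha)}\rceil$ covariates. Put $p=Mp_0$ and $d=Md_0$, let $H$ be the union of the blocks of $H_0$, and let $\beta^*=\one_H/d$. Then $p^\alpha\le M\le4p^\alpha$ and $p\le4p_0^{1/(1-\alpha)}$.

Draw $X$ as follows. With probability $1/M$, draw $X^0$ and fill block $a$ with the value $X^0_a$. Otherwise, fill the blocks independently with uniform sign vectors of sum zero. In both cases $X^T\beta^*$ is known without knowing $H$.

Two covariates in the same block have covariance $\frac1M-(1-\frac1M)\frac1{M-1}=0$. Covariates in distinct blocks $a,a'$ have covariance $\Sigma^0_{aa'}/M$. So properties (a) and (b) of $\M(\kappa,\alpha)$ hold.

To check (c), let $\|b\|_0\le m$. Put $\bar b_a=M^{-1/2}\sum_ib_{a,i}$, and let $\rho_a$ be the fraction of nonzero entries of $b$ in block $a$. Then
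\[
b^T(I-\Sigma)b=\bar b^T(I-\Sigma^0)\bar b,\qquad\bar b_a^2\le\rho_a\sum_ib_{a,i}^2,\qquad\sum_a\rho_a\le m/M .
\]
Apply Lemma~\ref{lm:sample} to $\Sigma^0$ and $\bar b$ at order $m_0=\lceil m/M\rceil+4\kappa^2$. With \eqref{eq:phi0}, this gives
\[
\phi(m)\ge\phi^0(m_0)-\frac1{2\kappa-1}\ge\psi(m/d)-\frac{5\kappa^2}{4d_0}-\frac2\kappa-\frac1{2\kappa-1}\ge\psi(m/d)-\frac3\kappa .
\]
The model therefore belongs to $\M(\kappa,\alpha)$.

\subsubsection*{Step 5: Recovering the assignment}

Suppose that an estimator of cost $O(p^\nu)$ has error at most $1-1/\kappa$, with probability at least $1/\kappa$, on all models in $\M(\kappa,\alpha)$ with $p$ above some constant. We use it to solve the formula. If our $p$ is below that constant, we search all $\kappa$-subsets of labels directly.

Otherwise we run the estimator. We know $\Sigma$, and we can draw $X$ together with $X^T\beta^*\in\{0,\pm1\}$. So we can also draw $Y$. Simulating each random choice to precision $2^{-N^2}$ changes the success probability by $o(1)$.

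Sum the output over each block to obtain $v\in\mathbb{R}^{p_0}$. On success, $\|v-\one_{H_0}/d_0\|_1\le1-1/\kappa$. Let $J$ index the $d_0$ largest entries of $v$. Pair each $a\in H_0\setminus J$ with a different $a'\in J\setminus H_0$. Since $v_{a'}\ge v_a$, each pair has $|v_a-1/d_0|+|v_{a'}|\ge1/d_0$. It follows that
\[
|J\cap H_0|\ge d_0/\kappa\ge\kappa .
\]
For each of the constantly many $\kappa$-subsets of $J$ that is pairwise consistent, interpolate $f$ as in Lemma~\ref{lm:labels}(ii) and read off the assignment. At least one such subset exists. Repeating the whole procedure $O(\kappa)$ times raises the success probability above $1/2$.

It remains to count the time. A label is described by at most $17r^2h$ field elements, and $\log q=O(\log\kappa)$. For large $N$, the number of labels at points of $\V$, admissible or not, is therefore at most
\[
\bar p=2^{C_1N(\log\kappa)/\kappa},
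\]
with an absolute constant $C_1$. The labels at a point form a linear space, so they can be listed and tested in time $\bar p\,{\rm poly}(N)$. The total time is at most ${\rm poly}(N)\,\bar p^{\,(\nu+C_2)/(1-\alpha)}$, with $C_2$ absolute. Take $c_0=\sigma/(2C_1)$, where $\sigma$ comes from Lemma~\ref{lm:eth}. For large $\kappa$ the time is then $O(2^{\sigma N})$, which contradicts that lemma. \qed

\subsection{Proofs of the Corollaries}

Fix $k<1$ and apply Theorem~\ref{th:curve} with $t=2$ and $m=2d$, so that $\Gamma=1+k^2$. On $\M(\kappa,\alpha)$ we have $\phi(2d)\ge1/2-3/\kappa$ and $d\ge d_0$. The resulting constant is at least $(1-k^2)/2-o(1)$ as $\kappa\to\infty$. Hence
\begin{equation}\label{eq:stabil}
S\big(k,(1-k^2)/4\big)\text{ holds uniformly on }\M(\kappa,\alpha)\text{ for all large }\kappa .
\end{equation}

\begin{proof}[Proof of Corollary \ref{co:threshold}]
The positive claim in part 1 is Theorem~\ref{th:upper}. In part 2, if $\phi_*>\psi(t)$, then $(1-\phi_*)\Gamma(t,k)<1$ for some $k>1$. Theorems~\ref{th:curve} and~\ref{th:upper} apply once $d$ is large.

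For the negative claims, \eqref{eq:stabil} and property (c) show that the class contains $\M(\kappa,\alpha)$ for all large $\kappa$. Suppose that it is tractable, and run its estimator with $n=p^3$. The bound \eqref{eq:oracle} tends to zero, and the cost exponent does not depend on $\kappa$. For large $\kappa$ this contradicts Theorem~\ref{th:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:screen}]
For $\kappa\ge8$, property (c) gives $\phi(\kappa d/4)\ge1/\kappa$. Given $\hat H$, let $z$ be the mean of $X_{\hat H}(X^T\beta^*)$ over $p^3$ fresh observations. Output $\Sigma_{\hat H\hat H}^{-1}z$ on $\hat H$ and zero elsewhere. If $H\subseteq\hat H$ and $|\hat H|\le\kappa d/4$, then $\E z=\Sigma_{\hat H\hat H}\beta^*_{\hat H}$ and $\E\|z-\E z\|_2^2\le p^{-2}$. The expected $\ell_1$-error is then at most $\kappa p^{-1/2}$. The extra cost is polynomial with an absolute exponent. For large $\kappa$ this contradicts the last assertion of Theorem~\ref{th:main}.
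\end{proof}

\begin{proof}[Proof of Corollary \ref{co:weights}]
Let $k=\sqrt\omega$. For the stated weights, the weighted cone of aperture $1/k>1$ is the unweighted cone of aperture $k$. Part 1 follows from \eqref{eq:stabil} and Theorem~\ref{th:upper}. Part 2 is a case of Theorem~\ref{th:main}.
\end{proof}

\section{Summary}

The aperture in the Stabil Condition can be lowered from $3$ to any number above $1$. Under rETH, no polynomial-time estimator can lower it below $1$, whatever weights it uses. The corresponding limit for sparse eigenvalues is the curve $\psi$, and the ordinary Lasso reaches both limits.

The lower bounds concern estimation and screening, and they make no claim about prediction. We have not treated the boundary cases $k=1$ and $\phi_*=\psi(t)$. The Stabil constant and the lower eigenvalue bounds stay fixed as the exponent of the running time grows, but our upper eigenvalue bound grows with it. We do not know whether a single upper bound can defeat all polynomial exponents.

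\end{document}
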